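\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\m{{\mathbb M}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\G{{\mathcal G}}
\def\I{{\mathcal I}}
\DeclareMathOperator{\Rank}{\mathsf{rank}}
\DeclareMathOperator{\Ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title{Stability limits for randomized fixed rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal operator of the convex envelope for rank $K$ approximation, with parameter $\rho$, is Lipschitz continuous and returns the best approximation when the relative singular value gap is at least $\rho$. Its output may, however, have full rank. We study how much of this stability survives when the rank is required to be at most $K$. For complex matrices and $0<\rho\le1$, a random operator is constructed that respects the rank constraint, is exact under the same gap condition, has at most $1+\rho$ times the optimal error, and is Lipschitz in mean square with constant $500/\rho$, regardless of $K$ and of the matrix size. The order $1/\rho$ is optimal. If $1+\rho<\sqrt2$, no finite constant is possible for real matrices, or for third moments. More generally, for error factors strictly between $\sqrt{r-1}$ and $\sqrt r$, where $2\le r\le K+1$, a finite (possibly size dependent) Lipschitz constant in $L^q$ is attainable precisely when $q<r^2-1$ in the complex case and $q<r(r+1)/2-1$ in the real case.
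\end{abstract}

\section{Introduction}
We work in the space $\m_{m,n}$ of $m\times n$-matrices with the Frobenius norm. Entries are complex unless otherwise stated, and $1\le K<N=\min(m,n)$. The singular values of $F$ are written $\phi_1\ge\phi_2\ge\ldots$, with $\phi_j=0$ for $j>N$. By the Eckart--Young--Schmidt theorem \cite{EY}, truncating the singular value decomposition gives a nearest matrix of rank at most $K$, at distance
$$e(F)=\Big(\sum_{j>K}\phi_j^2\Big)^{1/2}.$$
This distance is stable under perturbations of $F$ (see \cite{DI}). The truncation itself is not, since its condition number blows up as $\phi_{K+1}/\phi_K\to1$ \cite{BV}.

Andersson, Carlsson and Olsson \cite{ACO}, building on \cite{LO}, computed the convex envelope $\I^{**}$ of the function which equals $\|A-F\|^2$ for $\Rank A\le K$ and $\infty$ otherwise. They also showed that the minimizer of $\I^{**}(A)+\rho\|A-F\|^2$ has the singular vectors of $F$ and the singular values
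\begin{equation}\label{ramp}
\alpha_j=\max\Big(0,\ \min\Big(\phi_j,\ \phi_j-\frac{s-\phi_j}{\rho}\Big)\Big)
\end{equation}
for a suitable $s$, and that it is the best rank $K$ approximation whenever
\begin{equation}\label{gap}
\phi_K\ge(1+\rho)\phi_{K+1}.
\end{equation}
This minimizer is the proximal map of a fixed convex function, evaluated at $(1+1/\rho)F$. It is therefore Lipschitz in $F$ with constant $1+1/\rho$, for all $K$, $m$ and $n$. The drawback is that the rank constraint is lost when \eqref{gap} fails. The identity matrix, for instance, is mapped to a positive multiple of itself.

In this note we ask how far this result can be improved by restoring the rank constraint. A deterministic map cannot then be both Lipschitz and nearly optimal, as a special case of Theorem \ref{t2} shows, so we allow randomness. By a \emph{random $c$-approximation} we mean a family of random matrices $T(F)$, $F\in\m_{m,n}$, on a common probability space, such that for each $F$
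$$\Rank T(F)\le K\quad\text{and}\quad\|T(F)-F\|\le c\,e(F)\quad\text{almost surely}.$$
For $1\le q<\infty$ its stability is measured by
$$L_q(T)=\sup_{F\ne F'}\frac{\big(\E\|T(F)-T(F')\|^q\big)^{1/q}}{\|F-F'\|}.$$
The same random input is used for $F$ and $F'$. In particular, $L_q(T)$ also controls the Wasserstein distance between the two output distributions.

This way of measuring stability is taken from Kumabe and Yoshida \cite{KY}, who used it, with $q=1$, for graph problems. For the selection of a nearly largest entry of a vector, Epasto et al.\ \cite{EMMZ} found distributions with dimension independent Lipschitz bounds. Such a selection cannot simply be applied to the singular values, because the singular vectors are discontinuous at the very points where a choice has to be made. Woodruff and Zhou \cite{WZ} bound the total movement of a nearly optimal subspace as rows are appended to a matrix. Closest to our construction is the randomized singular value decomposition \cite{HMT}, which projects $F$ onto the image of a random subspace under $(FF^*)^kF$. Kressner and Lam \cite{KL} use a single random sketch for a whole family of matrices. The basic error bounds for these methods use more than $K$ sample vectors and involve $K$ or the matrix size, and the methods are not exact under \eqref{gap}. We know of no earlier Lipschitz bound for nearly optimal approximations of rank at most $K$ that is independent of $K$, $m$ and $n$.

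Our first main result, Theorem \ref{t1}, gives such a bound. For complex matrices and $0<\rho\le1$ we construct a random $(1+\rho)$-approximation which is exact under \eqref{gap} and satisfies
\begin{equation}\label{main}
L_2(T)\le 500/\rho.
\end{equation}
The main tool is an identity for random projections, proved in Section \ref{secproj}. In Section \ref{seclower} we show that the order $1/\rho$ is optimal, and we determine which moments can be controlled at all. For integers $2\le r\le K+1$ set
\begin{equation}\label{qr}
q_r=\begin{cases}r^2-1&\text{for complex matrices,}\\ r(r+1)/2-1&\text{for real matrices.}\end{cases}
\end{equation}
The second main result, Theorem \ref{t2}, states that for fixed $m,n$ and $\sqrt{r-1}<c<\sqrt r$, a random $c$-approximation with finite $L_q$ exists if and only if $q<q_r$. Taking $r=2$ and $1+\rho<\sqrt2$, we see that \eqref{main} has no analogue for third moments and none for real matrices, even in size $2\times2$.

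\section{Random projections}\label{secproj}
Let $\G$ be a uniformly distributed $K$-dimensional subspace of $\C^m$. All projections are orthogonal. If $L(t)$ is a differentiable family of invertible matrices and $P(t)$ is the projection onto $L(t)\G$, then
\begin{equation}\label{der}
\dot P=(I-P)XP+PX^*(I-P),\qquad X=\dot LL^{-1}.
\end{equation}
Indeed, differentiating $(I-P)Lz=0$ for $z\in\G$ gives $\dot PP=(I-P)XP$, and $\dot P=\dot PP+P\dot P$.

\begin{lemma}\label{l1}
Let $D=\diag(d_1,\ldots,d_m)$ with $d_j>0$, let $P$ be the projection onto $D\G$, and set $\mu_{ij}=\E[(1-P_{ii})P_{jj}]$.
\begin{enumerate}
\item[(a)] $d_i^2\mu_{ij}=d_j^2\mu_{ji}$ for all $i,j$.
\item[(b)] Let $p_j=\nu d_j^2/(1+\nu d_j^2)$, where $\nu>0$ is determined by $\sum_jp_j=K$. Then $\E P_{jj}\le2p_j$ and $\E(1-P_{jj})\le2(1-p_j)$.
\item[(c)] $\E\|(I-P)XP\|^2\le2\sum_{i,j}\mu_{ij}|X_{ij}|^2$ for every fixed matrix $X$ with real diagonal.
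\end{enumerate}
\end{lemma}

\begin{proof}
A diagonal unitary matrix $\Theta$ commutes with $D$, so $\Theta P\Theta^*$ has the same distribution as $P$. In particular
\begin{equation}\label{phase}
\E P_{ij}^2=0,\qquad i\ne j.
\end{equation}
This is the step that fails for real matrices.

For (a) we may assume $i\neq j$. Let $E_{ij}$ denote the matrix units and take $L(t)=D\exp(t(E_{ij}-E_{ji}))$. The exponential is unitary, so the distribution of $P(t)$ does not depend on $t$. In \eqref{der} we have $X=\frac{d_i}{d_j}E_{ij}-\frac{d_j}{d_i}E_{ji}$. Thus $\dot P$ is bounded and $\E\dot P=0$. The $(i,j)$ entry of this equation is
$$\frac{d_i}{d_j}\mu_{ij}-\frac{d_j}{d_i}\mu_{ji}-\Big(\frac{d_i}{d_j}-\frac{d_j}{d_i}\Big)\E P_{ij}^2=0,$$
and (a) follows from \eqref{phase}.

For (b), write (a) as $p_i(1-p_j)\mu_{ij}=p_j(1-p_i)\mu_{ji}$. Since $\tr P=K=\sum_ip_i$, we can define
$$w=\sum_ip_i(1-P_{ii})=\sum_i(1-p_i)P_{ii}.$$
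Summing over $i$ gives $(1-p_j)\E[wP_{jj}]=p_j\E[w(1-P_{jj})]$, that is,
\begin{equation}\label{samp}
\E[wP_{jj}]=p_j\E w,\qquad \E[w(1-P_{jj})]=(1-p_j)\E w.
\end{equation}
Set $v=\sum_jp_j(1-p_j)>0$. Multiplying the first identity by $1-p_j$ and summing yields $\E w^2=v\,\E w$, whence $\E w\le v$. On the other hand, adding the two expressions for $w$ gives
$$2w\ge\sum_i\min(p_i,1-p_i)\ge v.$$
Inserting $w\ge v/2$ on the left and $\E w\le v$ on the right of \eqref{samp} proves (b).

For (c), replace $P$ by $\Theta P\Theta^*$, where the diagonal entries $\theta_j$ of $\Theta$ are uniform on the unit circle and independent of each other and of $P$. The functions $1$ and $\bar\theta_i\theta_j$, $i\ne j$, are orthonormal, and $\|(I-P)E_{ij}P\|^2=(1-P_{ii})P_{jj}$. Hence
$$\E\|(I-P)XP\|^2=\sum_{i\ne j}\mu_{ij}|X_{ij}|^2+\E\|(I-P)X_0P\|^2,$$
where $X_0$ is the diagonal part of $X$. Since $\sum_{i\ne j}|P_{ij}|^2=P_{jj}(1-P_{jj})$, we have
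$$\|(I-P)X_0P\|^2=\frac12\sum_{i\ne j}(X_{ii}-X_{jj})^2|P_{ij}|^2\le2\sum_jX_{jj}^2P_{jj}(1-P_{jj}),$$
which proves (c).
\end{proof}

Formula \eqref{samp} is an analogue for subspaces of the identity behind Sampford's sampling design \cite{Sa}, where the same weight produces prescribed inclusion probabilities for a random subset.

To obtain exactness under \eqref{gap} we must allow $d_j=0$ and $d_j=\infty$, so we pass to the variables $y_j=d_j/(1+d_j)$. For $1\ge y_1\ge\ldots\ge y_m\ge0$ put
$$a(y)=\Big(\sum_{j\le K}(1-y_j)^2\Big)^{1/2},\qquad b(y)=\Big(\sum_{j>K}y_j^2\Big)^{1/2}.$$
A Hermitian matrix $Y$ with such eigenvalues is called \emph{$\gamma$-balanced} if $a^2\le\gamma b^2$ and $b^2\le\gamma a^2$. This forces
\begin{equation}\label{nondeg}
y_K>0,\qquad y_{K+1}<1.
\end{equation}
Let $Q$ be the projection onto $\G$ and set $M=QY+(I-Q)(I-Y)$. If $Mz=0$, then $Yz\in\G^\perp$ and $(I-Y)z\in\G$, so $Y(I-Y)z=0$. It follows that $(I-Y)z\in\G\cap\ker Y$ and $Yz\in\G^\perp\cap\ker(I-Y)$. By \eqref{nondeg} both intersections are almost surely trivial, so $M$ is almost surely invertible.

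We define $P(Y)$ as the projection onto
$$YM^{-1}\G=\{Yz:\ (I-Y)z\in\G\}.$$
Since $QYM^{-1}=Q$, this space has dimension $K$, and $P(Y)$ is continuous in $Y$ wherever $M$ is invertible. On the null event that $M$ is singular, we let $P(Y)$ project onto $K$ leading eigenvectors of $Y$. In both cases
\begin{equation}\label{incl}
\ker(I-Y)\subset\Ran P(Y)\subset\Ran Y.
\end{equation}
If $0<Y<I$, then $M$ is always invertible and $\Ran P(Y)=D\G$ with $D=Y(I-Y)^{-1}$.

\begin{proposition}\label{p1}
If $Y(t)$, $t_0\le t\le t_1$, is an $\ell$-Lipschitz path of $2$-balanced matrices, then
$$\big(\E\|P(Y(t_1))-P(Y(t_0))\|^2\big)^{1/2}\le15\,\ell\,(t_1-t_0).$$
\end{proposition}

\begin{proof}
We first prove the bound for paths of $3$-balanced matrices with $0<Y<I$. Then $P(Y(t))$ is Lipschitz in $t$ for every $\G$. Fix a point where $\dot Y$ exists. By the unitary invariance of $\G$ we may assume that $Y=\diag(y)$ at this point. Formula \eqref{der} holds with
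\begin{equation}\label{X}
X=\dot DD^{-1}=(I-Y)^{-1}\dot YY^{-1},\qquad X_{ij}=\frac{\dot Y_{ij}}{(1-y_i)y_j}.
\end{equation}
We apply Lemma \ref{l1} with $d_j=y_j/(1-y_j)$, and claim that
\begin{equation}\label{mu}
\mu_{ij}\le56(1-y_i)^2y_j^2.
\end{equation}

To see this we first locate $\nu$. Put $\pi_j=y_j^2/(y_j^2+(1-y_j)^2)$ and $c_j=1+(\nu-1)\pi_j$. Then $y_j^2\le\pi_j\le2y_j^2$ and $(1-y_j)^2\le1-\pi_j\le2(1-y_j)^2$, and the equation $\sum_jp_j=K$ becomes
$$\sum_{j\le K}\frac{1-\pi_j}{c_j}=\nu\sum_{j>K}\frac{\pi_j}{c_j}.$$
If $\nu\ge1$, then $c_j$ decreases with $j$, and comparison with $c_K$ gives $2a^2\ge\nu b^2$. If $\nu\le1$, then $c_j$ increases and $a^2\le2\nu b^2$. Thus $1/6\le\nu\le6$. Now $p_j=\nu y_j^2/(\nu y_j^2+(1-y_j)^2)$, and the denominator is at least $\nu/(1+\nu)$. Hence $p_j\le7y_j^2$ and $1-p_j\le7(1-y_j)^2$, and Lemma \ref{l1}(b) gives
$$\mu_{ij}\le14\min(y_j,1-y_i)^2.$$
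This proves \eqref{mu} if $\max(y_j,1-y_i)\ge1/2$. Otherwise Lemma \ref{l1}(a) and $\mu_{ji}\le1$ give
$$\mu_{ij}\le\frac{d_j^2}{d_i^2}=\frac{y_j^2(1-y_i)^2}{(1-y_j)^2y_i^2}\le16(1-y_i)^2y_j^2.$$

The two terms in \eqref{der} are orthogonal and have equal norm. By Lemma \ref{l1}(c), \eqref{X} and \eqref{mu} we therefore have $\E\|\dot P\|^2\le224\|\dot Y\|^2\le(15\ell)^2$. Integration and Minkowski's inequality give the bound.

For a general $2$-balanced path, set $Y_\epsilon=\alpha I+\theta Y$, where $\alpha=\epsilon/\sqrt{m-K}$, $\beta=\epsilon/\sqrt K$ and $\theta=1-\alpha-\beta$. For small $\epsilon>0$ this is an $\ell$-Lipschitz path with $0<Y_\epsilon<I$, and $I-Y_\epsilon=\beta I+\theta(I-Y)$. Its quantities $a_\epsilon,b_\epsilon$ satisfy
$$a_\epsilon^2\le(\epsilon+\theta a)^2\le(\epsilon+\sqrt2\,\theta b)^2\le3(\epsilon^2+\theta^2b^2)\le3b_\epsilon^2,$$
and likewise $b_\epsilon^2\le3a_\epsilon^2$. So the first part applies to $Y_\epsilon$. At the two endpoints $P(Y_\epsilon)\to P(Y)$ almost surely as $\epsilon\to0$, and bounded convergence finishes the proof.
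\end{proof}

\section{The randomized operator}\label{secop}
Write $|F|=(FF^*)^{1/2}$. For $F=U\Sigma_\phi V^*$ and a function $g$ on $[0,\infty)$ with $g(0)=0$, write $g[F]=U\Sigma_{g(\phi)}V^*$. We will use Mirsky's inequality $\|\phi-\phi'\|\le\|F-F'\|$ \cite{Mi} and, for real $\Lambda$-Lipschitz $g$, the standard bounds
\begin{equation}\label{HS}
\|g(|F|)-g(|F'|)\|\le\sqrt2\,\Lambda\|F-F'\|,\qquad\|g[F]-g[F']\|\le\Lambda\|F-F'\|
\end{equation}
(see \cite{ACP} for the second). Both follow from the inequality $\|g(H)-g(H')\|\le\Lambda\|H-H'\|$ for Hermitian matrices, which is seen by expanding in the two eigenbases. One applies it to $H=\left(\begin{smallmatrix}0&F\\F^*&0\end{smallmatrix}\right)$ and the even, respectively odd, extension of $g$.

By the \emph{slope} of a map $S$ at $F$ we mean $\limsup_{F'\to F}\|S(F')-S(F)\|/\|F'-F\|$. A map from a segment into a normed space whose slope is everywhere at most $\ell$ is $\ell$-Lipschitz.

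We now assign a balanced matrix to $F$. As in \eqref{ramp}, the singular values are passed through a ramp over an interval with endpoint ratio $1+\rho$. Here the ramp is obtained by interpolating between fixed ramps on a grid, which is what keeps the slope independent of the number of singular values in that interval.

\begin{lemma}\label{l2}
Let $\rho>0$ and $h=\frac12\log(1+\rho)$. To every $F$ with $\Rank F>K$ one can assign a $2$-balanced matrix $Y(F)=U\diag(y_1,\ldots,y_m)U^*$, where $F=U\Sigma_\phi V^*$ and $y$ is decreasing, such that
\begin{equation}\label{window}
y_i<1\ \text{ and }\ y_j>0\quad\Longrightarrow\quad\phi_i<(1+\rho)\phi_j,
\end{equation}
and the slope of $Y$ at $F$ is at most $2\sqrt2(1+\rho)/(h\phi_{K+1})$.
\end{lemma}

\begin{proof}
For integers $k$ let $g_k(x)=\max(0,\min(1,h^{-1}\log x-k))$, with $g_k(0)=0$. This function rises from $0$ to $1$ on $[e^{kh},e^{(k+1)h}]$. With $\phi=(\phi_j)_{j=1}^m$, set
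$$a_k=a(g_k(\phi)),\qquad b_k=b(g_k(\phi)),\qquad f_k=f_k(F)=a_k-b_k.$$
Extend $g_k$ and $f_k$ to real indices by linear interpolation. Then $f_u$ is non-decreasing in $u$. It is negative for $u$ near $-\infty$, since $\phi_{K+1}>0$, and positive for $u$ near $+\infty$. Choose $u$ with $f_u=0$ and put $Y(F)=g_u(|F|)$. We will see that this does not depend on the choice of $u$.

Let $u=k+\theta$ with $0\le\theta\le1$. Then $g_u$ vanishes on $[0,e^{kh}]$ and equals $1$ on $[(1+\rho)e^{kh},\infty)$, which gives \eqref{window}. The equation $f_u=0$ says that $(1-\theta)a_k+\theta a_{k+1}$ and $(1-\theta)b_k+\theta b_{k+1}$ have a common value $\sigma$. For vectors with non-negative entries, $\|x+x'\|$ lies between $(\|x\|+\|x'\|)/\sqrt2$ and $\|x\|+\|x'\|$. Hence both $a(y)$ and $b(y)$ lie in $[\sigma/\sqrt2,\sigma]$, and $Y(F)$ is $2$-balanced.

Next we show that
\begin{equation}\label{cross}
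f_k\le0\le f_{k+1}\quad\Longrightarrow\quad\|g_k(\phi)-g_{k+1}(\phi)\|\le f_{k+1}-f_k.
\end{equation}
Let $\delta_+$ and $\delta_-$ be the norms of the parts $j\le K$ and $j>K$ of the non-negative vector $g_k(\phi)-g_{k+1}(\phi)$. Then $a_{k+1}^2\ge a_k^2+\delta_+^2$ and $b_k^2\ge b_{k+1}^2+\delta_-^2$. If $\phi_{K+1}\le e^{(k+1)h}$, then $b_{k+1}=0$ and $\delta_-=b_k\ge a_k$, so by the triangle inequality in the plane
$$f_{k+1}-f_k\ge\sqrt{a_k^2+\delta_+^2}+(\delta_--a_k)\ge\sqrt{\delta_-^2+\delta_+^2}.$$
Otherwise $a_k=0$ and $\delta_+=a_{k+1}\ge b_{k+1}$, and in the same way
$$f_{k+1}-f_k\ge(\delta_+-b_{k+1})+\sqrt{b_{k+1}^2+\delta_-^2}\ge\sqrt{\delta_+^2+\delta_-^2}.$$
This proves \eqref{cross}.

Let $k_-$ be the last integer with $f_{k_-}<0$ and $k_+$ the first with $f_{k_+}>0$. Then \eqref{cross} applies for $k_-\le k<k_+$, and linear interpolation gives
\begin{equation}\label{move}
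\|g_u(\phi)-g_{u'}(\phi)\|\le|f_u(F)-f_{u'}(F)|,\qquad u,u'\in[k_-,k_+].
\end{equation}
In particular $Y(F)$ is well defined. Moreover $f_{k_-+1}\ge0$ forces $g_{k_-+1}(\phi_{K+1})<1$, that is, $\phi_{K+1}<(1+\rho)e^{k_-h}$. So every $g_{u'}$ with $u'\ge k_-$ is Lipschitz with constant $\Lambda=(1+\rho)/(h\phi_{K+1})$.

If $F'$ is close to $F$, then $f_{k_-}(F')<0<f_{k_+}(F')$, so a zero $u'$ of $f(F')$ lies in $[k_-,k_+]$. Using $f_u(F)=0=f_{u'}(F')$, \eqref{HS} and \eqref{move}, we get
$$\|Y(F')-Y(F)\|\le\sqrt2\,\Lambda\|F'-F\|+|f_{u'}(F')-f_{u'}(F)|.$$
For $k\ge k_-$, the numbers $a_k$ and $b_k$ are $\Lambda$-Lipschitz functions of disjoint parts of $\phi$. By Mirsky's inequality the last term is therefore also at most $\sqrt2\,\Lambda\|F'-F\|$.
\end{proof}

We can now prove \eqref{main}. Define
$$T(F)=\begin{cases}P(Y(F))F&\text{if }\Rank F>K,\\F&\text{otherwise.}\end{cases}$$
The only random input is the subspace $\G$, which is the same for all $F$.

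\begin{theorem}\label{t1}
Let $0<\rho\le1$. For all complex matrices $F,F'\in\m_{m,n}$ the following holds.
\begin{enumerate}
\item[(i)] $\Rank T(F)\le K$, and $T(F)$ is the best rank $K$ approximation of $F$ if \eqref{gap} holds.
\item[(ii)] The singular values of the error satisfy $\sigma_j(F-T(F))\le(1+\rho)\phi_{K+j}$ for all $j$. Hence the error is at most $1+\rho$ times the optimal one in every unitarily invariant norm.
\item[(iii)] $\big(\E\|T(F)-T(F')\|^2\big)^{1/2}\le\dfrac{500}{\rho}\|F-F'\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) and (ii) we may assume $\Rank F>K$. Write $P=P(Y(F))$. The rank bound is clear. Under \eqref{gap}, \eqref{window} gives $y_K=1$ or $y_{K+1}=0$. So one of $a(y),b(y)$ vanishes, and by balance both do. Then $Y(F)$ is the projection onto the first $K$ left singular vectors, and it equals $P$ by \eqref{incl}. This proves (i).

Let $k_1$ be the number of $j$ with $y_j=1$ and $k_2$ the number with $y_j>0$. By \eqref{nondeg}, $k_1\le K\le k_2$. By \eqref{incl}, $(I-P)F$ is block diagonal in the singular bases of $F$, with three blocks. The block $j\le k_1$ is zero, and the block $j>k_2$ has the singular values $\phi_j$, $j>k_2$. The middle block, if present, has rank at most $k_2-K$. Its operator norm is at most $\phi_{k_1+1}$, which is less than $(1+\rho)\phi_{k_2}$ by \eqref{window}. Since $\phi_{k_2}\le\phi_{K+j}$ for $j\le k_2-K$, this proves the singular value bound in (ii). The statement about norms follows from \cite{Mi}.

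For (iii), suppose first that the segment from $F$ to $F'$ contains a matrix $F_0$ of rank at most $K$. Then $e(F)\le\|F-F_0\|$, so (ii) gives $\|T(F)-F_0\|\le3\|F-F_0\|$. The same holds for $F'$, and hence $\|T(F)-T(F')\|\le3\|F-F'\|$.

Otherwise, parametrize the segment as $F(t)$ with unit speed, and write $P(t)=P(Y(F(t)))$. Note that
\begin{equation}\label{top}
y_i<1\quad\Longrightarrow\quad\phi_i\le(1+\rho)\phi_{K+1}.
\end{equation}
This follows from \eqref{window} if $y_{K+1}>0$. If $y_{K+1}=0$, then balance shows that $y_i<1$ only for $i>K$.

Fix $t_0$, let $\phi_*$ be the $(K+1)$st singular value of $F(t_0)$, and take $s>(1+\rho)\phi_*$. Put $g(x)=\min(x,s)$. For $t$ near $t_0$, \eqref{top} and \eqref{incl} show that the range of $F(t)-g[F(t)]$ lies in that of $P(t)$. Thus
$$T(F(t))=F(t)-(I-P(t))\,g[F(t)].$$
Since $g[F(t)]$ has operator norm at most $s$, \eqref{HS} gives
$$\|T(F(t))-T(F(t_0))\|\le2|t-t_0|+s\|P(t)-P(t_0)\|.$$
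Apply Proposition \ref{p1} and Lemma \ref{l2} on the interval between $t_0$ and $t$. Letting first $t\to t_0$ and then $s\to(1+\rho)\phi_*$, we find that the slope at $t_0$ of $t\mapsto T(F(t))$, as a map into $L^2$, is at most
$$2+(1+\rho)\phi_*\cdot15\cdot\frac{2\sqrt2(1+\rho)}{h\phi_*}=2+\frac{60\sqrt2(1+\rho)^2}{\log(1+\rho)}\le2+\frac{240\sqrt2}{\rho\log2}\le\frac{500}\rho.$$
As $t_0$ was arbitrary, (iii) follows.
\end{proof}

\section{Lower bounds}\label{seclower}
In this section the matrices, inputs as well as outputs, are either all real or all complex. We first show that each of the properties (i) and (ii) in Theorem \ref{t1} forces a constant of order $1/\rho$, even if only the mean of the output is required to be stable.

\begin{proposition}\label{p2}
Let $0<\rho\le1$ and let $T(F)$ be integrable random matrices of rank at most $K$, with $\|\E T(F)-\E T(F')\|\le L\|F-F'\|$ for all $F,F'$. If $T(F)$ is the best approximation whenever \eqref{gap} holds, then $L\ge1+1/\rho$. If $\E\|T(F)-F\|^2\le(1+\rho)^2e(F)^2$ for all $F$, then $L\ge1/(12\rho)$.
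\end{proposition}

\begin{proof}
Let $F_+$ be diagonal, with $K$ entries $1+\delta$ followed by one entry $1$ and zeros. Let $F_-$ be obtained by exchanging the entries $K$ and $K+1$. Then $\|F_+-F_-\|=\sqrt2\,\delta$, while the best approximations are at distance $\sqrt2(1+\delta)$. The first claim follows with $\delta=\rho$.

For the second, write $F_\pm=F_0\pm H$, so that $\|H\|^2=\delta^2/2$, $e(F_\pm)=1$ and $e(F_0)=1+\delta/2$. If $\Rank A\le K$, then
$$\pm2\operatorname{Re}\langle A-F_0,H\rangle=\|A-F_0\|^2+\|H\|^2-\|A-F_\pm\|^2\ge1+\delta-\|A-F_\pm\|^2.$$
Take $A=T(F_\pm)$, take expectations and add. Since $(1+\rho)^2\le1+3\rho$, we get
$$\delta-3\rho\le\operatorname{Re}\langle\E T(F_+)-\E T(F_-),H\rangle\le L\delta^2.$$
Now choose $\delta=6\rho$.
\end{proof}

We turn to the exponent. The number $q_r$ in \eqref{qr} is the real dimension of the space of traceless Hermitian (respectively real symmetric) $r\times r$-matrices. By the count of von Neumann and Wigner \cite{NW}, it is also the codimension, among Hermitian (respectively real symmetric) matrices of any size at least $r$, of those having an eigenvalue of multiplicity at least $r$.

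\begin{theorem}\label{t2}
Let $2\le r\le K+1$ and $1\le q<\infty$.
\begin{enumerate}
\item[(a)] If $c<\sqrt r$ and $q\ge q_r$, then $L_q(T)=\infty$ for every random $c$-approximation $T$.
\item[(b)] If $c>\sqrt{r-1}$ and $q<q_r$, then there is a random $c$-approximation with $L_q(T)<\infty$. The bound may depend on $m,n,c$ and $q$.
\end{enumerate}
\end{theorem}

The proof borrows two ideas from the theory of Sobolev maps. Part (a) is reduced to the classical fact that a ball in $\R^d$ admits no retraction of class $W^{1,d}$ onto its boundary; see \cite{BN} for the degree theory behind this. Part (b) moves a singular set at random, as in the projection argument of Hardt and Lin \cite{HL}.

\begin{proof}
Write $d=q_r$ and note that $d\ge2$.

(a) Suppose that $L_q(T)<\infty$. Then also $L_d(T)<\infty$. Let $\Delta$ be the set of positive semidefinite $r\times r$-matrices with trace one. For $X\in\Delta$ and a large constant $\Lambda$, let
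$$F(X)=\diag(\Lambda I_{K+1-r},\,X),$$
padded with zeros. Then $e(F(X))$ is the smallest eigenvalue $\lambda$ of $X$. We have $\lambda\le1/r$ and $\|X\|\ge1/\sqrt r$.

Suppose that $\Rank A\le K$ and $\|A-F(X)\|\le c\lambda$, and note that $c\lambda\le1$. Divide the leading $(K+1)\times(K+1)$ part of $A$ into blocks $A_{ij}$ in the same way as $F(X)$. The Schur complement
$$S=A_{22}-A_{21}A_{11}^{-1}A_{12}$$
(with $S=A_{22}$ if $r=K+1$) is an $r\times r$-matrix of rank at most $r-1$. The operator norm of $A_{11}^{-1}$ is at most $1/(\Lambda-1)$, so $\|S-X\|\le c'\lambda$ with $c'=c\Lambda/(\Lambda-1)$. Fix $\Lambda$ so large that $c'<\sqrt r$. Then
$$\tr|S|\ge\|S\|\ge\frac1{\sqrt r}-\frac{c'}r>0.$$
Hence $\Psi(A)=|S|/\tr|S|$ is a singular element of $\Delta$, and in particular $\|\Psi(A)-I/r\|\ge1/r$. By these uniform bounds and \eqref{HS}, $\Psi$ is Lipschitz on the set of all $A$ that arise in this way from some $X\in\Delta$. If $X$ is singular, then $\lambda=0$, so $A=F(X)$ and $\Psi(A)=X$.

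Identify the traceless Hermitian matrices isometrically with $\R^d$. Then $\Delta-I/r$ is a convex body inside the unit ball. It has $0$ as an interior point, and its boundary corresponds to the singular $X$. For $x$ in this body, put $A_x=T(F(x+I/r))$ and
$$v(x)=\frac{\Psi(A_x)-I/r}{\|\Psi(A_x)-I/r\|}.$$
Outside the body put $v(x)=x/\|x\|$. At each boundary point the two formulas agree almost surely. We have thus obtained random unit vectors in $\R^d$ with
$$\E\|v(x)-v(x')\|^d\le C\|x-x'\|^d,\qquad x,x'\in\R^d.$$

Being continuous in probability, $v$ has a jointly measurable version on $\R^d\times\Omega$, where $\Omega$ is the probability space. Let $B$ be the open ball of radius $2$. The difference quotients of $v$ in each coordinate direction are bounded in the reflexive space $L^d(B\times\Omega)$, so they have weak limit points. Testing against a countable dense family of smooth functions shows that these are weak derivatives of $v(\cdot,\omega)$ for almost every $\omega$. By Fubini's theorem we can thus fix $\omega$ such that $v\in W^{1,d}(B)$, $\|v\|=1$ almost everywhere, and $v=v_0$ almost everywhere outside the unit ball, where $v_0(x)=x/\max(1,\|x\|)$.

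The integral of the Jacobian determinant is continuous on $W^{1,d}(B)$, and it is unchanged by smooth perturbations with compact support. Since $v-v_0$ is a limit of such perturbations,
$$\int_B\det\nabla v=\int_B\det\nabla v_0>0,$$
the right hand side being the volume of the unit ball. But $\|v\|=1$ implies $v^T\nabla v=0$, so $\det\nabla v=0$ almost everywhere. This contradiction proves (a).

(b) Put $\gamma(F)=\phi_{K+2-r}-\phi_{K+1}$. When $\tau=\phi_{K+1}$ and $s=\phi_{K+2-r}$ satisfy $0<\tau<s$, define $R(F)=\psi[F]$, where
$$\psi(x)=\begin{cases}0,&x\le\tau,\\ s(x-\tau)/(s-\tau),&\tau\le x\le s,\\ x,&x\ge s.\end{cases}$$
This is \eqref{ramp} with the data dependent parameter $\rho=(s-\tau)/\tau$. Clearly $\Rank R(F)\le K$. At most $r-2$ of the first $K$ singular values are changed, each by at most $\tau$, so
$$\|R(F)-F\|^2\le(r-1)e(F)^2.$$
The function $\psi$ is continuous and piecewise smooth in $(x,\tau,s)$, and its three partial derivatives are bounded by $\Gamma(F)=s/(s-\tau)$. By \eqref{HS} and Mirsky's inequality, $R$ is locally Lipschitz with slope at most $(1+2\sqrt N)\Gamma(F)$.

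Let $W$ be uniformly distributed in the unit ball of $\m_{m,n}$, and let $0<\eta\le1/2$. For $\Rank F>K$ set
$$F^W=F+\eta\phi_{K+1}W,\qquad T(F)=R(F^W),$$
and otherwise set $T(F)=F$. We claim that, for $\Rank F>K$,
\begin{equation}\label{tube}
\mathbb P\big(\gamma(F^W)\le t\phi_{K+1}\big)\le Ct^d,\qquad0<t\le1,
\end{equation}
with $C$ independent of $F$. By scaling we may assume $\phi_{K+1}=1$. The event then implies that $F^W$ is within distance $\sqrt r\,t$ of the semialgebraic set $Z=\{\gamma=0\}$.

Polar decomposition writes every matrix as a product of a Hermitian $N\times N$-matrix and a matrix with $N$ orthonormal rows or columns. The dimensions of these two factors add up to that of $\m_{m,n}$. On $Z$ the Hermitian factor has an eigenvalue of multiplicity at least $r$. So $Z$, and hence its Zariski closure, has codimension at least $d$. By Wongkew's theorem \cite{Wo}, the $t$-neighbourhood of a fixed real algebraic variety of codimension at least $d$ meets every unit ball in a set of volume $O(t^d)$, uniformly in the centre of the ball. This proves \eqref{tube}.

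In particular $T(F)$ is defined almost surely, and
$$\|T(F)-F\|\le\big(\sqrt{r-1}\,(1+\eta)+\eta\big)e(F)\le c\,e(F)$$
if $\eta$ is small enough. Since $\Gamma(F^W)\le1+2\phi_{K+1}/\gamma(F^W)$ and $q<d$, \eqref{tube} also shows that $\E\,\Gamma(F^W)^q$ is bounded uniformly in $F$.

Finally, let $F(t)$ be the unit speed segment from $F$ to $F'$. If it meets a matrix of rank at most $K$, then $\|T(F)-T(F')\|\le(1+c)\|F-F'\|$, as in the proof of Theorem \ref{t1}. Otherwise the $(K+1)$st singular value is bounded away from zero on it. The path $F(t)^W$ is $2$-Lipschitz. So if $\gamma(F(t)^W)$ vanishes somewhere, then it is $O(1/k)$ at one of $k$ equally spaced points. By \eqref{tube} this has probability $O(k^{1-d})$, which tends to zero as $k\to\infty$. Hence the path almost surely avoids $Z$, and
$$\|T(F)-T(F')\|\le2(1+2\sqrt N)\int\Gamma(F(t)^W)\,dt.$$
Minkowski's inequality gives $L_q(T)<\infty$.
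\end{proof}

There are no further thresholds beyond $r=K+1$. Replacing each $\phi_j$ by $\max(\phi_j-\phi_{K+1},0)$ gives a deterministic $\sqrt{K+1}$-approximation, which is Lipschitz by \eqref{HS} and Mirsky's inequality.

\section{Conclusions}
For complex matrices, the exactness and the stability of the proximal operator in \cite{ACO} can be combined with the rank constraint, provided that stability is measured in mean square. The cost is a factor $1+\rho$ in the error and an absolute factor in the Lipschitz constant. For error factors below $\sqrt2$, this is impossible with real matrices or with third moments.

We have not optimized the constant $500$, and Theorem \ref{t2} does not give the critical exponent at the boundary values $c=\sqrt r$, $r\le K$. We do not know whether a bound independent of the matrix size also holds for $2<q<3$ in the complex case, or for $q<2$ in the real case.

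\end{document}
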